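\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Almost tight streaming bounds for signed matrix products\\ from a Gaussian Bogolyubov theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pagh and Kutzkov approximate the product of two $n$-by-$n$ matrices by streaming its $n$ outer products. For nonnegative matrices, $b$ counters give every entry of $AB$ deterministically within $\|AB\|_{E1}/b$, where $\|\cdot\|_{Ep}$ is the entrywise $p$-norm. For signed matrices the known deterministic summaries have size about $b^2$.

We prove that the square is necessary. Let $1\le p\le 2$ and $b\ge2$, and allow integer entries of sufficiently large polynomial magnitude. A deterministic algorithm that makes a constant number of passes over the outer products and has entrywise error $\|AB\|_{Ep}/b$ needs $n^{-o(1)}\min\{n^2,b^2n^{4-4/p}\}$ bits. This is tight up to a factor $n^{o(1)}$.

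The method reduces streaming algorithms to linear sketches with almost no loss in either space or stream length. For every fixed $\eta>0$, a randomized one-pass algorithm that uses $s\le N$ bits on sums of $s^\eta\log^{O(1)}N$ polynomially bounded vectors in $\Z^N$ can be simulated by $s^{1+\eta}\log^{O(1)}N$ real linear measurements, up to a small additive perturbation of the input. The main tool is a dimension-free theorem of Bogolyubov type. For some $k=O(s^\eta\log^2(2/\delta))$, the sum of any $k$ bounded sets of Gaussian measure at least $e^{-s}$ comes within $\delta$ of every point of a ball of constant radius in an affine subspace of codimension $O(ks)$.
\end{abstract}

\section{Introduction}

When the product of two $n\times n$ matrices is too large to store, one can still ask for its large entries. We study how much memory this takes when the columns of $A$ and the matching rows of $B$ are read sequentially, and in particular what it costs to do without randomness.

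\medskip\noindent{\bf Matrix products as data streams.}
Pagh~\cite{pagh} applies a random linear sketch to each outer product. With about $b^2$ counters he estimates every entry within $\|AB\|_F/b$, for arbitrary signs. Kutzkov~\cite{kutzkov} gives two deterministic algorithms in the same model. The first needs nonnegative matrices and has error $\|AB\|_{E1}/b$ with $b$ counters. The second allows signs and recovers $b$ dominant entries with about $b^2$ counters. He points to the gap between this and the known lower bound, which is roughly linear in $b$.

Products that are promised to be sparse have since received much better algorithms~\cite{abfk,bggw,graia}. For the entrywise guarantee, which involves no promise, deterministic summaries for signed data still have quadratic size~\cite{crprecis,nnw}. These summaries are linear maps, while the counter-based summary is not. So one may hope that a nonlinear method also does better for signed matrices.

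\medskip\noindent{\bf Streaming algorithms and linear sketches.}
On streams of unrestricted length nonlinearity does not help. Ganguly proved this for deterministic frequency estimation~\cite{ganguly08,ganguly09}, and Li, Nguyen and Woodruff proved it for general problems~\cite{lnw}. There are also reductions for streams of polynomial length~\cite{hly,jly}. On short streams, however, nonlinear algorithms can beat every linear sketch~\cite{kp,kpw}.

The stream of a square matrix product is short. It contains $2n^2$ numbers. Against an algorithm with $n^{2-o(1)}$ bits of memory, it splits into only $n^{o(1)}$ segments that are too long to memorize. A reduction for this setting must therefore work with very few segments. It must also lose very little space, since a quadratic loss would turn the bound $b^2$ back into $b$.

\medskip\noindent{\bf Our contribution.}
\begin{itemize}
\item We prove a Bogolyubov theorem for Gaussian space that meets both requirements (Theorem~\ref{thm:sum}). For sets of measure $e^{-s}$ it uses $s^{o(1)}$ summands and gives codimension $s^{1+o(1)}$, up to factors polylogarithmic in the precision.

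\item We determine, up to $n^{o(1)}$, the memory needed to approximate a signed square product deterministically within $\|AB\|_{Ep}/b$ in each entry (Theorem~\ref{thm:matrix}). This holds for $1\le p\le2$, $b\ge 2$, a constant number of passes and integer entries of suitable polynomial magnitude. Until it reaches $n^2$, the answer is the square of what Kutzkov's algorithm uses for nonnegative matrices. In particular, Pagh's guarantee needs $n^{2-o(1)}$ bits without randomness, already for $b=2$.

\item We show that a randomized one-pass algorithm with $s\le N$ bits, correct on sums of $s^\eta\log^{O(1)}N$ polynomially bounded vectors in $\Z^N$, yields a real linear sketch with $s^{1+\eta}\log^{O(1)}N$ rows (Theorem~\ref{thm:rand}). The sketch answers correctly for a slightly perturbed input. As an application, estimating the spectral norm of $AB$ within $20\%$ in one pass takes nearly quadratic space even with randomness.

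\item We show that one cut of the stream cannot prove the quadratic bound. If the stream is split between two players, then one deterministic message of $O(b\log^2n)$ bits gives error $\|AB\|_{E1}/b$ (Theorem~\ref{thm:two}).
\end{itemize}

All results concern space. The sketches and the two-player protocol are shown to exist, and we make no claim about the time needed to construct or decode them.

\section{Preliminaries}

\subsection{Definitions}

{\bf Linear algebra.} We write $|x|$ for the Euclidean norm. The norm $\|C\|_{Ep}$ is the $p$-norm of the vector of entries of $C$, so $\|C\|_F=\|C\|_{E2}$. For a subspace $W$, the measure $\gamma_{W,\sigma}$ is the centered Gaussian measure on $W$ with covariance $\sigma^2I$. We omit $W$ if it is the whole space and $\sigma$ if it equals $1$. All sets are Borel.

\medskip\noindent{\bf Data streaming.} A stream consists of $m$ \emph{batches} $x_1,\dots,x_m\in\Z^N$, and the question asked concerns their sum. An algorithm has \emph{space} $s$ if it is in one of $2^s$ states between consecutive batches and between passes. Its transitions are arbitrary and may depend on the position in the stream and on the pass. The output may depend on the last batch and the state before it. A randomized algorithm is a distribution over deterministic ones. Thus a one-pass algorithm is a one-way protocol for $m$ players with public coins. A \emph{linear sketch} with $d$ rows is a possibly random linear map $\Phi:\R^N\to\R^d$, together with a decoder that sees $\Phi x$ and the random choices.

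\medskip\noindent{\bf Random vectors.} We use two measures of the size of a random vector $U$. The first is $\|U\|=(\E|U|^2)^{1/2}$. The second is the \emph{subgaussian norm} $\psi(U)$, the least $\sigma$ such that
\[
\E e^{\langle\theta,U\rangle}\le e^{\sigma^2|\theta|^2/2}\qquad\text{for all }\theta .
\]
It satisfies the triangle inequality for arbitrarily dependent vectors, and conditional expectation does not increase it. If $\psi(U)$ is finite then $\E U=0$. If $\E U=0$ and $|U|\le\sigma$, then $\psi(U)\le\sigma$ by Hoeffding's lemma.

Relative entropy $\KL$ and mutual information $I$ are measured in nats, and inside $\KL$ a random vector stands for its law. We enlarge the probability space whenever a coupling requires it.

\subsection{The column row method and batches}\label{sec:embed}

A \emph{column row algorithm} reads the pairs $(A_{*,j},B_{j,*})$ in order. Its space is the memory it keeps between consecutive pairs.

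Let $um\le n$ and $w\le n$. A matrix $x\in\Z^{u\times w}$ is the sum of the $u$ outer products $e_ix_{i,*}$. After padding with zeros, $m$ such matrices form an input $A,B$ in which $A$ is a $0/1$ matrix and $AB$ is their sum. Hence a column row algorithm gives an algorithm for $m$ batches in dimension $N=uw$, with the same space and number of passes.

\subsection{Gaussian tools}

We use the following known facts, which hold in every finite-dimensional Euclidean space.

\begin{enumerate}
\item[(G1)] \emph{Transportation inequality}~\cite{talagrand}. Every random vector $X$ can be coupled with a standard Gaussian $G$ so that $\|X-G\|^2\le2\KL(X\,\|\,\gamma)$.

\item[(G2)] \emph{Hypercontractivity}~\cite{nelson}. For $|\rho|\le1$ let $T_\rho f(x)=\E f(\rho x+\sqrt{1-\rho^2}\,G)$. This operator multiplies the Hermite component of degree $d$ by $\rho^d$. For $\ell\ge1$ it satisfies $\|T_\rho f\|_{L^\ell(\gamma)}\le\|f\|_{L^{1+\rho^2(\ell-1)}(\gamma)}$.

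\item[(G3)] \emph{Three Gaussians} (Hua, Song and Tudose~\cite[Theorem 1.1]{hst}, combined with van Handel~\cite[Theorem 1.1]{vh}). There is an absolute constant $\kappa\ge1$ such that every $U$ with $\psi(U)\le1$ can be written as $\kappa(G_1+G_2+G_3)$. Each $G_i$ is a standard Gaussian, and the three may be dependent.

\item[(G4)] If $\psi(U)\le1$, then $\|\E[U\mid Y]\|^2\le2I(U;Y)$ for every $Y$. Indeed, if $\mu$ is the law of $U$ and $\nu$ is a conditional law, the variational formula for entropy gives $\langle\theta,\E_\nu U\rangle\le\KL(\nu\|\mu)+|\theta|^2/2$. Take $\theta=\E_\nu U$ and average.
\end{enumerate}

\section{A Bogolyubov theorem for Gaussian space}

\subsection{Intuition and key lemma}

Feed an algorithm independent Gaussian batches and fix its states. The batches consistent with these states form sets $S_1,\dots,S_k$ of measure about $2^{-s}$. The algorithm cannot tell apart two points of $S_1+\dots+S_k$, so we look for a large flat piece of this sumset.

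To approximate a target $U$, we draw points of the sets with a slight bias towards $U$ and add them. Plain averaging would need polynomially many points. We avoid this by splitting the error into two parts. One has a much smaller subgaussian norm than $U$ and is left to a finer scale. The other has a much smaller mean square than $U$ and a slightly larger subgaussian norm, and it is corrected again at once. The split is possible because the bias carries only about $\|U\|^2/\psi(U)^2$ nats of information, whatever $s$ is.

We first put each set in a convenient position. An \emph{$s$-pair} in a subspace $W$ is a pair $(X,G)$ of random vectors in $W$ with $G\sim\gamma_W$, $\psi(X)\le1$ and $\|X-G\|^2\le2s$. Its \emph{linear part} is the map $\Lambda=\E[XG^T]$ on $W$.

\begin{lemma}\label{lem:pair}
Let $S$ be bounded with $\gamma(S)\ge e^{-s}$, let $W$ be a subspace and let $0<\lambda\le1$. There are a point $a$ and an $s$-pair $(X,G)$ in $W$ such that $a+\lambda X\in S$ almost surely.

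Every $s$-pair has a \emph{good subspace} $W'\subseteq W$, of codimension at most $8s$ in $W$, on which $\Lambda$ has a linear right inverse $\Lambda^{-1}:W'\to W$ of norm at most $2$.
\end{lemma}
\begin{proof}
Put $\varphi(a)=\gamma_{W,\lambda}(S-a)$. The measure $\gamma$ is the convolution of $\gamma_{W,\lambda}$ with another Gaussian measure, so $\varphi(a_0)\ge e^{-s}$ for some $a_0$. On $a_0+W$ the function $\varphi$ is continuous and vanishes at infinity. Let $a$ maximize it there, and let $X$ have law $\gamma_W$ conditioned on $a+\lambda X\in S$. For $\theta\in W$,
\[
\E e^{\langle\theta,X\rangle}=e^{|\theta|^2/2}\,\frac{\varphi(a+\lambda\theta)}{\varphi(a)}\le e^{|\theta|^2/2}.
\]
Also $\KL(X\|\gamma_W)=-\ln\varphi(a)\le s$, so (G1) supplies $G$.

We have $\Lambda-I=\E[(X-G)G^T]$, and Bessel's inequality gives $\|\Lambda-I\|_F^2\le2s$. Hence at most $8s$ singular values of $\Lambda-I$ exceed $1/2$. It follows that $|\Lambda v|\ge|v|/2$ on a subspace of codimension at most $8s$. Take $W'$ to be its image under $\Lambda$.
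\end{proof}

The next lemma biases a Gaussian towards $U$. Its marginal law stays unchanged and it reveals little about $U$.

\begin{lemma}\label{lem:bias}
Let $U$ take values in $W$, with $\psi(U)\le1$, and let $D\ge1$ be an integer. Then $U$ can be coupled with $H\sim\gamma_W$ so that
\[
I(U;H)\le\|U\|^2/8\qquad\text{and}\qquad\|U-2D\,\E[H\mid U]\|\le2^{-D}\|U\|.
\]
\end{lemma}
\begin{proof}
Let $\beta_t$ be an independent Brownian motion in $W$. Observe $Y_t=tU+\beta_t$ for $0\le t\le1/4$ and put $\widehat U_t=\E[U\mid Y_{\le t}]$. The innovation process $Y_t-\int_0^t\widehat U_v\,dv$ is a standard Brownian motion~\cite[Chapter 7]{ls}. Let $H_0$ be twice its value at time $1/4$. Then $H_0\sim\gamma_W$ and
\[
U=2\E[H_0\mid U]+U_1,\qquad\text{where}\quad U_1=4\int_0^{1/4}\E[\widehat U_t\mid U]\,dt .
\]
The endpoint $Y_{1/4}$ is a sufficient statistic for $U$. Given $U=u$, its relative entropy with respect to $\beta_{1/4}$ is $|u|^2/8$. Thus $I(U;H_0)\le I(U;Y_{\le1/4})\le\|U\|^2/8$. By (G4) we get $\|U_1\|\le\|U\|/2$, and Jensen's inequality gives $\psi(U_1)\le1$.

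The vector $U_1$ is a function of $U$. Repeat the construction with $U_1$ and fresh randomness, and continue for $D$ steps in all. We obtain $U=2\sum_{j<D}\E[H_j\mid U]+U_D$, where $\|U_D\|\le2^{-D}\|U\|$ and $I(U;H_j)\le\|U\|^2/8$. Let $H$ be one of the $H_j$, chosen uniformly and independently. The information bound follows because mutual information is convex in the channel.
\end{proof}

\begin{lemma}[Key lemma]\label{lem:key}
Let $s\ge1$, and let $D\ge1$ and $q\ge2$ be integers such that $\tau:=\sqrt{2s}\,2^{-D}\le1/q$. Put $K=\lceil34\kappa D^5\rceil$ and $\ell=q^4$. Let $(X_i,G_i)$, $1\le i\le\ell$, be $s$-pairs in $W$. Let $U$ take values in the intersection of their good subspaces, with $\psi(U)\le\sigma$. Put $\lambda=4D\sigma/q^3$. Then the $X_i$ can be coupled with $U$ so that
\[
U-\lambda\sum_iX_i=U'+U'',
\]
where $U'$ and $U''$ take values in $W$ and
\[
\psi(U')\le\frac{K\sigma}{q},\qquad\psi(U'')\le K\sigma,\qquad\|U''\|\le\frac Kq\,(\|U\|+\tau\sigma).
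\]
\end{lemma}
\begin{proof}
Write $\alpha=\|U\|/\sigma$ and $\rho=1/q$. The vector $Z_i=\Lambda_i^{-1}U/(2\sigma)$ has $\psi(Z_i)\le1$ and $\|Z_i\|\le\alpha$. Apply Lemma~\ref{lem:bias} to $Z_i$ to obtain $H_i\sim\gamma_W$ with
\begin{equation}\label{eq:H}
I(U;H_i)\le\alpha^2/8,\qquad\|Z_i-2D\,\E[H_i\mid U]\|\le2^{-D}\alpha .
\end{equation}
Set $G_i=\rho H_i+\sqrt{1-\rho^2}\,\xi_i$ with a fresh $\xi_i\sim\gamma_W$. Draw $X_i$ from its conditional law given $G_i$. These choices, and the further ones below, are made independently for different $i$ given $U$.

\emph{The sum is subgaussian.} Fix $\theta$ and let $f_i(x)=\E[e^{\langle\theta,X_i\rangle}\mid G_i=x]$. Since $1+\rho^2(\ell-1)\le2q^2$, H\"older's inequality and (G2) give
\[
\E e^{\langle\theta,\sum_iX_i\rangle}=\E\prod_iT_\rho f_i(H_i)\le\prod_i\|T_\rho f_i\|_{L^\ell}\le\prod_i\|f_i\|_{L^{2q^2}}\le e^{\ell q^2|\theta|^2}.
\]
The last step uses Jensen's inequality and $\psi(X_i)\le1$. Therefore
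\begin{equation}\label{eq:sg}
\psi\Big(\lambda\sum_iX_i\Big)\le\sqrt2\,q^3\lambda\le6D\sigma .
\end{equation}

\emph{Its conditional mean is close to $U$.} Fix $i$ and drop the index. Expand $F(x)=\E[X\mid G=x]$ into Hermite components $F_d$. Then $F_0=0$ and $F_1(x)=\Lambda x$. For $d\ge2$ we have $\|F_d(G)\|\le\|X-G\|\le\sqrt{2s}$. For $|t|\le1/2$ put
\[
\mu(t)=\E[T_tF(H)\mid U]=\sum_{d\ge1}t^d\mu_d,\qquad\mu_d=\E[F_d(H)\mid U].
\]
This is the conditional mean of the copy of $X$ obtained by using $t$ in place of $\rho$. That copy depends on $U$ only through $H$, so (G4) and \eqref{eq:H} give $\|\mu(t)\|\le\alpha/2$.

Let $P(t)$ be the sum of the terms of degree at most $D$. On $[-1/2,1/2]$ we have $\|\mu(t)-P(t)\|\le4t^2\tau\le\tau$. Markov's inequality for polynomials says that on this interval differentiation increases the maximum of a polynomial of degree $D$ by a factor of at most $2D^2$. We apply it twice to each linear functional of $P$ and get $\|P''(t)\|\le4D^4(\alpha/2+\tau)$. By Taylor's formula,
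\[
\|\mu(\rho)-\rho\mu_1\|\le6D^4\rho^2(\alpha+\tau).
\]
The operator norm of $\Lambda$ is at most $2\sqrt{2s}$, so \eqref{eq:H} gives $\|2D\mu_1-U/(2\sigma)\|\le2\tau\alpha$. Now sum over $i$, using $\lambda\ell\rho=4D\sigma$ and $\tau\le1/q$:
\begin{equation}\label{eq:mean}
\Big\|U-\lambda\sum_i\E[X_i\mid U]\Big\|\le\frac{24D^5\sigma}{q}(\alpha+\tau)+4\sigma\tau\alpha\le\frac{28D^5\sigma}{q}(\alpha+\tau).
\end{equation}

\emph{Its fluctuation splits.} By (G3), write $X_i=\kappa(\Gamma_{i1}+\Gamma_{i2}+\Gamma_{i3})$, drawing the three Gaussians from their conditional law given $X_i$. Each $\Gamma_{ij}$ has law $\gamma_W$. Hence the average relative entropy of its law given $U$, with respect to $\gamma_W$, equals $I(U;\Gamma_{ij})\le\alpha^2/8$.

Apply (G1) conditionally on $U$. We get $\Gamma'_{ij}$ whose law given $U$ is $\gamma_W$, with $\|\Gamma_{ij}-\Gamma'_{ij}\|\le\alpha/2$. Put $X'_i=\kappa\sum_j\Gamma'_{ij}$ and $R_i=X_i-X'_i$, so that $\|R_i\|\le3\kappa\alpha/2$. Given $U$, the $X'_i$ are independent and centered, with subgaussian norm at most $3\kappa$. Thus $U'=-\lambda\sum_iX'_i$ satisfies
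\[
\psi(U')\le3\kappa\lambda\sqrt\ell=12\kappa D\sigma/q .
\]
Since $\E[R_i\mid U]=\E[X_i\mid U]$, the remainder is
\[
U''=\Big(U-\lambda\sum_i\E[X_i\mid U]\Big)-\lambda\sum_i\big(R_i-\E[R_i\mid U]\big).
\]
The terms of the last sum are orthogonal, so that part has norm at most $\lambda\sqrt\ell\cdot3\kappa\alpha/2=6\kappa D\sigma\alpha/q$. Together with \eqref{eq:mean}, this gives the bound on $\|U''\|$. Finally, $U''=U-\lambda\sum_iX_i-U'$ and \eqref{eq:sg} give $\psi(U'')\le\sigma+6D\sigma+12\kappa D\sigma/q\le K\sigma$.
\end{proof}

\subsection{The construction}

One application of the key lemma shrinks $\|U\|$ by a factor of about $q/K$ and enlarges $\psi(U)$ by a factor of only $K$. We take $K$ polylogarithmic and $q$ a power of $K$.

\begin{theorem}\label{thm:sum}
For $s\ge1$ and $0<\delta\le1$ there is an integer $k=k(s,\delta)$, with $k=O_\eta(s^\eta\log^2(2/\delta))$ for every $\eta>0$, such that the following holds in every dimension. Let $S_1,\dots,S_k$ be bounded sets with $\gamma(S_j)\ge e^{-s}$. Then there are a point $c$ and a subspace $V$ of codimension at most $8ks$ such that
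\[
\operatorname{dist}(c+v,\;S_1+\dots+S_k)\le\delta\qquad\text{for all $v\in V$ with $|v|\le1/\kappa$.}
\]
\end{theorem}
\begin{proof}
\emph{Parameters.} Let $C$ be a large absolute constant and put
\[
L=\lceil\log_2(24\sqrt s/\delta)\rceil,\qquad z=\log_2(1000\kappa sL),\qquad D=\lceil Cz\rceil .
\]
Take $K$ and $\tau$ as in Lemma~\ref{lem:key}. Put $h=\lceil\sqrt{z/\log_2K}\,\rceil$ and $q=K^{h+1}$. Then $\log_2q\le\sqrt{z\log_2K}+2\log_2K$. For large enough $C$,
\begin{equation}\label{eq:par}
\tau\le\frac1q,\qquad K^{-h^2}\sqrt s+\tau\le\frac1{500\kappa L},\qquad K\ge48\kappa .
\end{equation}
We use $k=L(3+hq^4)+3=L\cdot2^{O(\sqrt{z\log z})}$ sets, which is within the stated bound.

\emph{Stages.} Divide the sets into stages, and give each stage a scale. There are $L$ rounds. In round $i=0,\dots,L-1$ write $\sigma=2^{-i}/\kappa$ and $\sigma_t=6\kappa K^t\sigma$. The round begins with a stage of three sets at scale $\kappa\sigma$. For $t=0,\dots,h-1$ it then has a stage of $q^4$ sets at scale $4D\sigma_t/q^3$. After the last round comes a final stage of three sets at scale $2^{-L}$. All scales are at most $1$.

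We assign subspaces to the stages in reverse order. The final stage gets the whole space. If a stage has subspace $W$, apply Lemma~\ref{lem:pair} to each of its sets $S_j$, with $W$ and the scale $\lambda_j$ of that stage. This gives a point $a_j$ and an $s$-pair $(X_j,G_j)$. The intersection of their good subspaces is assigned to the preceding stage. For the first stage, call this intersection $V$. Its codimension is at most $8ks$. Put $c=\sum_ja_j$.

The subspaces increase from stage to stage. So if we start with a vector in $V$, every vector constructed before a given stage lies in all good subspaces of that stage.

\emph{One round.} Suppose a round receives $U$ with $\psi(U)\le\sigma$. We couple its vectors $X_j$ with $U$ and construct $U^{\rm new}$ such that
\begin{equation}\label{eq:round}
\psi(U^{\rm new})\le\sigma/2,\qquad\Pr\Big[U^{\rm new}\ne U-\sum_{j\text{ in the round}}\lambda_jX_j\Big]\le\frac1{8L}.
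\end{equation}
By (G3), applied in the subspace of the round's first stage, $U=\kappa\sigma(G_1+G_2+G_3)$. Draw the three vectors $X_j$ of that stage given these Gaussians. The remainder $U_0=\kappa\sigma\sum_j(G_j-X_j)$ has $\psi(U_0)\le\sigma_0$ and $\|U_0\|\le\sigma_0\sqrt s$.

For $t=0,\dots,h-1$ apply Lemma~\ref{lem:key} to $U_t$, with the bound $\sigma_t$ and the pairs of the next stage. Call the two resulting vectors $U'_t$ and $U_{t+1}$. Then
\[
\psi(U_{t+1})\le\sigma_{t+1},\qquad\|U_{t+1}\|\le K^{-h}\|U_t\|+\tau\sigma_0/K .
\]
Using \eqref{eq:par}, we get
\[
\sum_{t<h}\psi(U'_t)\le\frac{2K^h\sigma_0}{q}\le\frac\sigma4,\qquad
\|U_h\|\le\sigma_0\big(K^{-h^2}\sqrt s+\tau\big)\le\frac{\sigma}{64L}.
\]
Set $U_h$ to zero whenever its length exceeds $\sigma/4$. This happens with probability at most $\epsilon:=1/(16L)$. The truncated vector has a mean $\mu$ with $|\mu|\le\sigma/(64L)$. Independently, with probability $\epsilon$, replace it by $-(1-\epsilon)\mu/\epsilon$. The result $\widetilde U$ is centered and has length at most $\sigma/4$, so $\psi(\widetilde U)\le\sigma/4$. Now $U^{\rm new}=\widetilde U+\sum_tU'_t$ satisfies \eqref{eq:round}.

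\emph{All rounds.} Let $v\in V$ with $|v|\le1/\kappa$, and start with $U$ uniform on $\{v,-v\}$. After $L$ rounds the subgaussian norm is at most $2^{-L}/\kappa$. Treat the final stage like the first stage of a round. It leaves a remainder $U_0$ with $\|U_0\|\le6\cdot2^{-L}\sqrt s\le\delta/4$. Hence
\[
\Pr\Big[\Big|c+U-\sum_j(a_j+\lambda_jX_j)\Big|\le\delta\Big]\ge1-\frac18-\frac14>\frac12 .
\]
This event meets the event $U=v$ with positive probability, and $a_j+\lambda_jX_j\in S_j$ almost surely.
\end{proof}

\subsection{Comparison to previous work}

For a set $S$ of density $e^{-s}$ in $\mathbb F_2^N$, Sanders~\cite{sanders} finds a subspace of codimension $O(s^4)$ in $2S-2S$. Polcyn, Reiher and Schoen~\cite{prs} obtain $O(s^2)$ in $6S-6S$. The polynomial Bogolyubov conjecture asks for $O(s)$ with boundedly many summands; see~\cite{hkl}. Theorem~\ref{thm:sum} is a real counterpart with almost linear codimension. It gives approximate containment and its number of summands grows slowly. We claim nothing about finite fields.

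For sets of Gaussian measure above a fixed constant, Hua, Song and Tudose~\cite{hst} prove Talagrand's conjecture that a bounded sum contains a large convex set. We use their decomposition (G3) to reach sets of exponentially small measure. Several ingredients have precedents. Averaging biased samples is Maurey's empirical method. Isolating the linear Hermite term by a polynomial inequality follows the proof of Pisier's bound on the $K$-convexity constant~\cite{pisier}. A related recentering of Gaussian measure appears in~\cite{dgln}.

\section{A lower bound for signed matrices}

\subsection{Deterministic algorithms}

We show that a deterministic algorithm gives one and the same answer near all points of a large ball in a subspace. Batches will be chosen as real vectors and rounded coordinatewise before the algorithm reads them.

\begin{theorem}\label{thm:det}
Fix an integer $r\ge1$ and $0<\eta<1$. For all large $N$ and $1\le s\le N$ there is $m=O(s^\eta\log^2N)$ with the following property. Consider a deterministic $r$-pass algorithm with space $s$ for $m$ batches in $\Z^N$, with entries bounded by $N^{3r+3}$. Then there are an output $y$ and a subspace $V$ of codimension $O(ms)$ such that every $v\in V$ with $|v|\le N^3$ is within distance $m\sqrt N$ of the sum of a stream on which the algorithm outputs $y$.
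\end{theorem}
\begin{proof}
Put $\sigma_t=N^{4+3(r-t)}$ for $1\le t\le r$. Let $k=k(rs+1,1/\sigma_1)$ and $m=rk+1$. For large $N$ we have $m\le N$. The stream consists of groups $r,r-1,\dots,1$ in this order, each with $k$ batches, followed by one last batch. A batch $j$ in group $t$ has scale $\sigma_t$. It starts with the candidate set $S_j=\{x:|x|\le N\sigma_t\}$, whose Gaussian measure at that scale is at least $1/2$.

We shrink the candidate sets and fix batches one pass at a time. After pass $t$ the following will hold.
\begin{enumerate}
\item The last batch and groups $1,\dots,t-1$ are fixed, with sum $f_t$. All choices of the other batches from their sets $S_j$ produce the same states during the first $t$ passes.
\item There are a subspace $V_t$ of codimension at most $8tk(rs+1)$ and a point $c_t$ such that, for every $v\in V_t$ with $|v|\le\sigma_t/\kappa$, some choice for group $t$ has sum within $1$ of $c_t+v$.
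\item Each batch $j$ in a group above $t$ has $S_j\subseteq o_j+V_t$ with $o_j\perp V_t$. The set $S_j-o_j$ has Gaussian measure at least $2^{-ts-1}$ in $V_t$, at the scale of $j$.
\item If $O_t$ is the sum of these offsets $o_j$, then $|f_t+c_t+O_t|\le t$.
\end{enumerate}
Property 3 holds for $t=0$ with $V_0=\R^N$ and zero offsets.

The initial state of pass $t+1$ is known, and the pass begins with groups $r,\dots,t+1$. For each of their batches in turn, keep the part of $S_j$ that leads to the most likely next state. This loses a factor of at most $2^s$ in measure. Apply Theorem~\ref{thm:sum} inside $V_t$ to the sets $(S_j-o_j)/\sigma_{t+1}$ of group $t+1$. After scaling back and adding the offsets, this gives $V_{t+1}\subseteq V_t$ and $c_{t+1}$ with property 2. By Fubini's theorem, each set in a higher group has a section parallel to $V_{t+1}$ whose relative measure is no smaller. Keep that section, which gives property 3.

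If $t=0$, fix the last batch to be $-c_1-O_1$. If $t\ge1$, consider $\Delta=c_{t+1}+O_{t+1}-O_t$. This vector lies in $V_t$. Since the candidate sets are bounded, $|\Delta|\le2mN\sigma_{t+1}\le\sigma_t/\kappa$. By property 2 we can fix group $t$ so that its sum is within $1$ of $c_t-\Delta$. In both cases property 4 follows. The rest of pass $t+1$ reads only fixed batches, so property 1 holds as well.

After pass $r$ the output does not depend on the choice for group $r$, and $O_r=0$. Take $V=V_r$. By properties 2 and 4, every $v\in V$ with $|v|\le N^3$ is within $r+1$ of an attainable sum. Rounding adds at most $m\sqrt N/2$. All rounded entries are at most $mN\sigma_1\le N^{3r+3}$ in absolute value.
\end{proof}

It remains to use the familiar fact that a subspace of small codimension contains a vector close to a coordinate vector, as in~\cite{cdd,ganguly09}.

\begin{theorem}\label{thm:matrix}
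Fix $r\ge1$, and let $1\le p\le2$ and $b\ge2$. Consider $n\times n$ integer matrices $A,B$ with entries bounded by $n^{6r+6}$ in absolute value. Every deterministic $r$-pass column row algorithm that estimates all entries of $AB$ within $\|AB\|_{Ep}/b$ has space at least
\[
n^{-o(1)}\min\{n^2,\;b^2n^{4-4/p}\},
\]
even if $A$ is a $0/1$ matrix. Space $O(\min\{n^2,b^2n^{4-4/p}\}\log^4n)$ suffices in one pass.
\end{theorem}
\begin{proof}
Fix a small $\eta>0$ and put $u=\lfloor n^{1-3\eta}\rfloor$ and $N=un$. We prove the lower bound up to a factor $O(n^{6\eta})$, so we may assume that the space $s$ is at most $N$. The number of batches in Theorem~\ref{thm:det} is then $m\le n^{3\eta}$ for large $n$. By Section~\ref{sec:embed} that theorem applies. It gives a subspace $V$ of codimension $d=O(ms)$.

Let $\Pi$ be the orthogonal projection onto $V^\perp$. Its trace is $d$, so $|\Pi e_i|^2\le d/N$ for some $i$. The vector $w=e_i-\Pi e_i$ lies in $V$ and satisfies
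\[
|w|\le1,\qquad w_i\ge1-d/N,\qquad\|w\|_p\le1+N^{1/p-1}\sqrt d .
\]
The algorithm gives the same estimates for two products of the form $N^3w+e$ and $-N^3w+e'$. Here $\|e\|_p$ and $\|e'\|_p$ are at most $mN\le N^2$. Comparing the two guarantees at coordinate $i$ yields
\[
w_i\le\|w\|_p/b+2/N .
\]
If $d\le N/8$, this implies $N^{1/p-1}\sqrt d\ge3b/4-1\ge b/4$. Hence $d\ge\min\{N/8,\,b^2N^{2-2/p}/16\}$. Since $s=\Omega(d/m)$ and $\eta$ is arbitrary, the lower bound follows.

The upper bound is the known summary based on residues modulo primes~\cite{crprecis,nnw}. Put $b'=bn^{2-2/p}$, so that $\|AB\|_{E1}/b'\le\|AB\|_{Ep}/b$. If $b'\ge n$, store the whole product. Otherwise number the $n^2$ positions and take the first $t=\lceil2b'\log_2n\rceil$ primes. For each prime, keep the sum of the entries in every residue class. Estimate an entry by the average of its $t$ counters. Two positions share at most $2\log_2n$ counters, so the error is at most $\|AB\|_{E1}/b'$. There are $O(t^2\log t)$ counters of $O(\log n)$ bits.
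\end{proof}

For nonnegative matrices, Kutzkov's algorithm achieves the same error with $b'$ counters. For signed matrices the space is $\min\{n^2,b'^2\}$, up to a factor $n^{o(1)}$.

\subsection{Two batches are not enough}

With only two batches, nonlinear summaries do beat linear ones. The construction uses correlated sampling from a smooth density, in the spirit of~\cite{korw}.

\begin{theorem}\label{thm:two}
Let $b\ge1$. For two batches $x,y\in\Z^N$ with entries bounded by $M=N^{O(1)}$, there is a deterministic one-pass algorithm with space $O(b\log^2N)$ that estimates all coordinates of $x+y$ within $\|x+y\|_1/b$.
\end{theorem}
\begin{proof}
We color the possible batches so that vectors of the same color satisfy $\|x-x'\|_\infty\le\|x-x'\|_1/(2b)$. The algorithm stores the color of $x$. On reading $y$, it picks $x'$ of that color with $\|x'+y\|_1$ minimal and outputs $x'+y$. Then $\|x-x'\|_1\le2\|x+y\|_1$, which gives the claimed error.

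It suffices to construct, for each $R=1,2,4,\dots$ up to $2M$, a coloring in which equal color and $\|x-x'\|_1\le4bR$ imply $\|x-x'\|_\infty<R$. The final color is the list of these $O(\log N)$ colors. To verify it for $x\ne x'$, choose $R$ with $R\le\|x-x'\|_\infty<2R$.

Let $f$ be the probability density on $\R^N$ proportional to $(2N)^{-2\|z\|_1/R}$. At least half of its mass lies in $\|z\|_\infty<R/2$. Put $Q=(2N)^{8b}$ and define two subsets of $\R^N\times(0,\infty)$:
\[
\Omega_x=\{(z,t):t\le f(z-x)\},\qquad\Omega'_x=\{(z,t):t\le f(z-x)/Q,\ \|z-x\|_\infty<R/2\}.
\]
Take a Poisson point process of unit intensity. Call $x$ \emph{isolated} if $\Omega_x$ contains exactly one point and that point lies in $\Omega'_x$. This has probability at least $1/(2eQ)$.

If $\|x-x'\|_1\le4bR$, then $\Omega'_x\subseteq\Omega_{x'}$. If both vectors are also isolated, they have the same point, and so $\|x-x'\|_\infty<R$. By a union bound, some collection of $O(QN\log(2M+1))$ outcomes of the process isolates every possible $x$ at least once. Color $x$ by the first outcome that isolates it. This takes $O(b\log N)$ bits.
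\end{proof}

\section{Randomized algorithms}

\subsection{From sumsets to distributions}

For a randomized algorithm it is not enough that a shift of the sum is attainable. The shift must leave the distribution of the sum nearly unchanged. Call a random vector $Y$ \emph{$(V,R,\delta)$-flat} if there is a probability measure $\nu$ such that
\[
\KL(Y+v\,\|\,\nu)\le\delta\qquad\text{for all $v\in V$ with $|v|\le R$.}
\]
By Pinsker's inequality, $Y$ and $Y+v$ then have total variation distance at most $\sqrt{2\delta}$.

An \emph{$(s,\sigma)$-vector} has law $\gamma_\sigma$ conditioned on a set $S\subseteq\{x\in\R^N:|x|\le N\sigma\}$ with $\gamma_\sigma(S)\ge e^{-s}$. For $s\ge1$, such a vector $X$ is $(\R^N,\sigma,3s)$-flat. Indeed, $|\E X|\le\sigma\sqrt{2s}$ by (G1), and for $|v|\le\sigma$,
\[
\KL(X+v\|\gamma_\sigma)=\KL(X\|\gamma_\sigma)+\frac{|v|^2+2\langle v,\E X\rangle}{2\sigma^2}\le s+\frac12+\sqrt{2s}\le3s .
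\]
The next lemma reduces $\delta$, but only for a dense set of shifts. Theorem~\ref{thm:sum} will turn such sets back into a ball.

\begin{lemma}\label{lem:shift}
Let $Y$ be $(V,R,\delta)$-flat. Let $X_1,\dots,X_J$ be $(s,\sigma)$-vectors, independent of each other and of $Y$, with $JN\sigma\le R$. Put $Y'=Y+\sum_iX_i$. Then there are a bounded set $T\subseteq V$ with $\gamma_{V,\sigma}(T)\ge e^{-s}/8$ and a probability measure $\nu'$ such that $\KL(Y'+x\|\nu')\le4\delta/J$ for all $x\in T$.
\end{lemma}
\begin{proof}
Write $X_i=Q_i+Z_i$ with $Q_i\in V$ and $Z_i\in V^\perp$, and let $Z=(Z_1,\dots,Z_J)$. Given $Z$, the $Q_i$ are independent, and their sum has length at most $R$. Flatness gives
\[
\sum_iI(Q_i;Y'\mid Z)\le I(Q_1,\dots,Q_J;Y'\mid Z)\le\delta .
\]
Choose $i$ whose term is at most $\delta/J$. The other $Z_j$ are independent of $X_i$, so also $I(Q_i;Y'\mid Z_i)\le\delta/J$.

Given $Z_i=z$, the vector $Q_i$ has law $\gamma_{V,\sigma}$ conditioned on a section $S_z$ of the set defining $X_i$. The probability that $\gamma_{V,\sigma}(S_{Z_i})<e^{-s}/4$ is at most $1/4$. By Markov's inequality there is therefore a $z$ with $\gamma_{V,\sigma}(S_z)\ge e^{-s}/4$ and $I(Q_i;Y'\mid Z_i=z)\le2\delta/J$.

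Let $Y^\circ=Y'-X_i$, and let $\nu^\circ$ be the law of $Y^\circ+Q_i$ given $Z_i=z$. The last mutual information is the average of $\KL(Y^\circ+x\|\nu^\circ)$ over $x\in S_z$. Let $T$ be the part of $S_z$ where this quantity is at most $4\delta/J$. It has at least half of the measure of $S_z$. Finally, convolve both laws with the law of $X_i$. This does not increase relative entropy.
\end{proof}

\begin{theorem}\label{thm:rand}
Fix $0<\eta,\varepsilon<1$ and $c\ge1$. For all large $N$ and $1\le s\le N$ there are $m\le s^\eta\log^{O(1)}N$ and $M=N^{O(1)}$ with the following property.

Consider any problem that assigns a set of correct answers to each vector of $\Z^N$. Suppose a randomized one-pass algorithm with space $s$ is correct with probability at least $\pi$ on every stream of $m$ batches with entries bounded by $M$. Then there is a linear sketch with $s^{1+\eta}\log^{O(1)}N$ rows such that, for every $x\in\R^N$ with $|x|\le N^c$, with probability at least $\pi-\varepsilon$ its output is correct for some $x'\in\Z^N$ with $|x'-x|\le m\sqrt N$.
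\end{theorem}
\begin{proof}
\emph{A flat sum.} Put
\[
s'=s+2\ln N,\quad h=\lceil2/\eta\rceil,\quad g=\lceil(24s'/\varepsilon^2)^{1/h}\rceil,\quad\sigma_t=N^{c+1+3(h-t)},\quad\delta_t=3s'/g^t .
\]
Then $2^{-h}\varepsilon^2/8\le\delta_h\le\varepsilon^2/8$. Let $k=k(s'+3,1/(N\sigma_0))$ and $J=8kg$.

A \emph{block} of level $0$ is one $(s',\sigma_0)$-vector. A block of level $t$ is the sum of $k$ blocks of level $t-1$, of $kJ$ further $(s',\sigma_t)$-vectors, and of one standard Gaussian noise vector. All summands are independent. Let $P_t$ count the summands that are not noise. Then $P_t=k(P_{t-1}+J)\le(2k)^tJ$. Put $m=P_h+1$. The bound on $k$, used with exponent $\eta/(2h+2)$, gives $m\le s^\eta\log^{O(1)}N\le N$.

We claim that a block of level $t$ is $(V,\sigma_t/\kappa,\delta_t)$-flat for some $V$ of codimension at most $8(s'+3)P_t$. This holds for $t=0$. For $t\ge1$, let $W$ be the intersection of the subspaces of the $k$ sub-blocks. Add $J$ of the new vectors to each sub-block, obtaining $Y'_1,\dots,Y'_k$. Since $JN\sigma_t\le\sigma_{t-1}/\kappa$, Lemma~\ref{lem:shift} applies in $W$. It gives sets $T_j\subseteq W$ and measures $\nu_j$.

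Apply Theorem~\ref{thm:sum} in $W$ to the sets $T_j/\sigma_t$. We obtain a point $a$ and a subspace $V$ of codimension at most $8k(s'+3)$ in $W$. Every $v\in V$ with $|v|\le\sigma_t/\kappa$ has a representation
\[
a+v=x_1+\dots+x_k+e,\qquad x_j\in T_j,\quad|e|\le1/N .
\]
Add $x_j$ to $Y'_j$ and add $e$ to the new noise vector. Relative entropy is additive over independent coordinates and does not increase when they are summed. So the block $Y$ satisfies
\[
\KL(Y+a+v\,\|\,\nu_1*\dots*\nu_k*\gamma)\le\frac{4k\delta_{t-1}}J+\frac1{2N^2}\le\delta_t .
\]
Translating the reference measure by $-a$ proves flatness. The codimension of $V$ is at most $8(s'+3)(kP_{t-1}+k)\le8(s'+3)P_t$, which proves the claim.

\emph{The sketch.} Draw the random bits of the algorithm. For each of the $m-1$ non-noise positions in a block of level $h$, with scale $\sigma$, draw $X_j$ from $\gamma_\sigma$ conditioned on $|X_j|\le N\sigma$. Feed the rounded $X_j$ to the algorithm and record its states.

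Let $S_j$ be the set of vectors in the $j$th ball that cause the recorded transition. Given the random bits and the states, the $X_j$ are independent Gaussians conditioned on the sets $S_j$. Each ball has measure at least $1/2$ and is divided into at most $2^s$ parts. Hence the probability that some $S_j$ has measure below $e^{-s'}$ is at most $2m2^se^{-s'}\le2/N$. In that case the sketch gives an arbitrary answer.

Otherwise let $\xi$ be the sum of fresh noise vectors, one for each noise position, and put $Y=\xi+\sum_jX_j$. Given the random bits and the states, $Y$ is a block of level $h$. Let $V$ be its subspace, which depends only on the sets $S_j$. Let $\Phi$ be the orthogonal projection onto $V^\perp$. It has rank $O(ms')$. The decoder gives the algorithm the rounded vector $\Phi x-Y$ as its last batch and returns the answer. We take $M=N^3\sigma_0$, and replace a last batch that exceeds this bound by zero.

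Compare this with the run whose last batch is the rounding of $x-Y$. The vector $x-\Phi x$ lies in $V$ and has length at most $N^c\le\sigma_h/\kappa$. So the two outputs have total variation distance at most $\sqrt{2\delta_h}\le\varepsilon/2$.

The stream in the comparison run is independent of the algorithm's random bits, so its answer is correct with probability at least $\pi$. Since $\E|\xi|^2\le mN$, we have $|\xi|\le m\sqrt N/2$ except with probability $4/m$. This is $o(1)$ because $m\ge k\ge\log_2N$. For such $\xi$ the last batch respects the bound $M$, and the stream sums to $x-\xi$ up to a rounding error of length at most $m\sqrt N/2$. The total loss in probability is at most $\varepsilon/2+2/N+4/m\le\varepsilon$.
\end{proof}

\subsection{The spectral norm of a product}

Theorem~\ref{thm:rand} transfers lower bounds for real linear sketches to square matrix products. We give one example. Li and Woodruff~\cite{lw} prove the following for $u\ge16w$. A linear sketch that estimates the spectral norm of every real $u\times w$ matrix within a factor $1\pm1/4$, with probability at least $2/3$, has $\Omega(w^2)$ rows.

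\begin{corollary}
For every $\eta>0$ there is a constant $C$ such that the following holds for $n\times n$ integer matrices with entries bounded by $n^C$. A randomized one-pass column row algorithm that estimates the spectral norm of $AB$ within a factor $1\pm1/5$, with probability at least $3/4$, has space $\Omega(n^{2-\eta})$.
\end{corollary}
\begin{proof}
We may assume $\eta<1$. Put $\eta'=\eta/10$, $u=\lfloor n^{1-3\eta'}\rfloor$, $w=\lfloor u/16\rfloor$ and $N=uw$. We may also assume that the space $s$ is at most $N$. Use Section~\ref{sec:embed} and Theorem~\ref{thm:rand} with parameters $\eta'$, $\varepsilon=1/50$ and $c=3$.

Let $X$ be a nonzero real $u\times w$ matrix. A constant number of additional independent Gaussian measurements estimates $\|X\|_F$ within a factor $2$, with probability at least $49/50$. By linearity, the decoder can then rescale $X$ so that $N^3/4\le\|X\|_F\le N^3$. Its spectral norm is now at least $N^{5/2}/4$, so a perturbation of length $m\sqrt N\le N^{3/2}$ changes it by a factor $1\pm o(1)$.

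The sketch thus meets the requirement of Li and Woodruff, and $s^{1+\eta'}\log^{O(1)}N=\Omega(w^2)$. This gives $s=\Omega(n^{2-\eta})$.
\end{proof}

\subsection{Comparison to previous work}

Ganguly's bounds~\cite{ganguly08,ganguly09} have the same form as Theorem~\ref{thm:matrix}, with $n^2$ as the size of the universe. They place no limit on the length of the stream, so they do not apply to a sum of $n$ outer products. The bounds of Kamath, Price and Woodruff~\cite{kpw} hold for short streams without deletions and match the counter-based algorithm, not its square. Theorem~\ref{thm:matrix} concerns the entrywise guarantee on all inputs. It does not apply under a promise of sparsity or of dominant entries, as in~\cite{bggw,graia} and the second algorithm of~\cite{kutzkov}.

Cutting the stream into independent random segments and conditioning on the states follows Hosseini, Lovett and Yaroslavtsev~\cite{hly}, who treat modular updates with a number of segments at least linear in the dimension. Jiang, Liu and Yu~\cite{jly} treat integer streams of polynomial length. To our knowledge, Theorem~\ref{thm:rand} is the first such reduction in which both the number of batches and the ratio of sketch dimension to space are $s^\eta\log^{O(1)}N$. Its sketch has real coefficients and answers for a perturbed input. It is therefore useful for approximation problems, and it does not cover exact questions such as the rank or the support of the product.

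\end{document}
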